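# Approximate local reformulations of polylogarithmic size for network optimization under non-sparse constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper considers $n$ agents on a connected graph whose box-constrained scalar decisions are coupled by $m$ arbitrary linear constraints. The standard exact ways of making such constraints local require about $m$ or $n$ variables per agent. We allow each constraint hyperplane to be missed by $\varepsilon$ times the radius of the box, and we allow constraint data to be shared at set-up. We show that $O(\varepsilon^{-2}\log^3 n\,\log(mn))$ variables per agent then suffice, on every connected graph and for every constraint matrix. The new constraints are linear and local, retain all feasible points, and do not depend on the costs. Inequality constraints with a Slater margin can be enforced with no violation. The construction extends to convex constraints whose subgradients form a set of small Gaussian width. The size is optimal up to logarithmic factors: on every bounded-degree graph, if $m\le n/2$ and $\varepsilon\ge m^{-1/4}$, some matrix requires $\Omega(\varepsilon^{-2}/\log^2 n)$ variables per agent, even with arbitrary convex local constraints.**

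## I. Introduction

Primal-dual methods become distributed when each constraint can be checked by one agent from its own state and the states of its neighbors. Cherukuri and Cortés [1] asked how to bring $m$ non-sparse linear constraints on $n$ agents into this form. They gave two exact reformulations, with $n$ and $m+1$ variables per agent, and observed that neither scales when $m$ is comparable to $n$. For that regime they proposed giving up exactness by zeroing entries of the constraint matrix. Their error bounds are informative when the resulting perturbation is small, which it need not be for a dense matrix. This leaves open whether giving up exactness buys scalability in general. We show that it does, and we determine the worst-case price up to logarithmic factors.

*Literature review*

Many distributed methods now handle coupling constraints, see e.g. [2], [3], and optimal round complexities are known for smooth, strongly convex costs [4], [5]. These methods exchange vectors with one entry per dense constraint. Compression [6] and sampling [7] reduce the information that a particular algorithm uses in each iteration. Random sketches of convex programs [8], [9] approximately preserve the optimum of a given instance. Our goal is a single local description of the whole feasible set, valid for all costs and all solvers. Such a description is a lift in the sense of [10]. Exact lifts with sparsity or product structure are studied in [11], [12], [13]. We do not know of an earlier approximate local lift of polylogarithmic size for general linear constraints.

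Our construction borrows two ideas. The compression step is the mechanism behind the width estimates of Kashin, Garnaev, and Gluskin [14], [15], [16], which essentially settle the case of two parties. The hierarchy of summaries is the merge-and-reduce technique from data streams, see e.g. [17]. Our lower bounds count sign patterns of polynomials, a method we take from [18], [19].

*Statement of contributions*

We measure the violation of a constraint by the distance to its hyperplane, relative to the radius of the box of decisions. We count the variables held by each agent, which determine the message size. Local computation and the one-time distribution of constraint data are not counted.

Our first contribution, Theorem 4.2, is a polyhedral local reformulation with violation at most $\varepsilon$ and $O(\varepsilon^{-2}\log^3n\log(mn))$ variables per agent. It needs no assumption on the rank, sparsity, or conditioning of the matrix. We bound the error in the optimizer in terms of the Lagrange multipliers for equalities, and in terms of a Slater margin for inequalities. Given a bound on the multipliers, a standard primal-dual method reaches the corresponding accuracy in $O(\operatorname{diam}(\mathcal G)\log n/\varepsilon)$ iterations, regardless of $m$. Theorem 4.6 treats general Lipschitz convex constraints, with a squared Gaussian width in place of $\log(mn)$.

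Our second contribution, Theorem 5.1, shows that the dependence $\varepsilon^{-2}$ is necessary up to logarithms on every bounded-degree graph, provided $m\le n/2$ and $\varepsilon\ge m^{-1/4}$. In this range an expander is therefore essentially no better than a path. On a path we also cover all small $\varepsilon$, for $m$ up to a small multiple of $n$. There we show that auxiliary variables that are affine in the decisions, as both exact reformulations in [1] admit, must number $\Omega(m)$ per agent even for a small constant $\varepsilon$.

*Organization*

Section II collects notation and the results we cite. Section III defines approximate local reformulations. Section IV gives the construction and its consequences, and Section V the lower bounds. Section VI concludes. The Appendix contains three supporting lemmas.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|\cdot\|_F$ for the Frobenius norm. The subvector of $u$ indexed by a set $B$ is $u^B$, and $(u;u')$ denotes stacking. The letters $c,C$ denote positive absolute constants that may change between occurrences. The *Gaussian width* of a bounded set $U$ is $\gamma(U)=\mathbb E\sup_{u\in U}|u^\top g|$, where $g$ is a standard Gaussian vector. A set of $m$ unit vectors has $\gamma(U)\le\sqrt{2\log(2m)}$.

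### B. Graph theory

Throughout, $\mathcal G$ is a connected undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with neighbor sets $\mathcal N_i$ and maximum degree $\Delta$. A breadth-first spanning tree has diameter at most $2\operatorname{diam}(\mathcal G)$. If a rooted tree is numbered in depth-first preorder, then each vertex together with its descendants forms an interval.

### C. Results from probability and geometry

Besides standard Gaussian concentration, symmetrization, and contraction [20], we use the following facts.

**(F1)** [21, Theorem 1.4] Let $U\subset\mathbb R^p$ be symmetric and contained in the ball of radius $2$. Let $\Phi\in\mathbb R^{s\times p}$ have independent $N(0,1/s)$ entries. For $t\ge0$, with probability at least $1-e^{-t^2}$,
$$\sup_{u\in U}\big|\|\Phi u\|-\|u\|\big|\le C(\gamma(U)+t)/\sqrt s .$$

**(F2)** [22] Every bounded $T\subset\mathbb R^n$ lies in the closed convex hull of vectors $\pm u_1,\pm u_2,\dots$ with $\|u_j\|\sqrt{\log(j+1)}\le C\gamma(T)$.

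**(F3)** [23] The intersection of $[-1,1]^n$ with a $k$-dimensional linear subspace has $k$-dimensional volume at least $2^k$.

**(F4)** [18], [24] A list of $q$ real polynomials of degree at most $k$ in $p\le q$ variables realizes at most $(Ckq/p)^p$ sign vectors in $\{-,0,+\}^q$.

**(F5)** [15], [16, Theorem 1.1] If $1\le k<m$, every subspace of $\mathbb R^m$ of codimension at most $k$ contains some $\lambda\ne0$ with
$$\|\lambda\|^2\ge c\min\{1,\log(em/k)/k\}\,\|\lambda\|_1^2 .$$

## III. Problem statement

Consider the network optimization problem of [1], translated so that the box is centered at the origin:
$$\begin{aligned}\text{minimize}\quad&f(x)=\textstyle\sum_{i=1}^nf_i(x_i),\\ \text{subject to}\quad&Ax=b,\qquad x\in\mathcal X=\textstyle\prod_{i=1}^n[-r_i,r_i].\end{aligned}\tag{1}$$
Each $f_i:\mathbb R\to\mathbb R$ is convex, each $r_i$ is positive, and $A\in\mathbb R^{m\times n}$ has nonzero rows $a_1^\top,\dots,a_m^\top$. We assume that the feasible set $\mathcal F$ is nonempty. Let $R=\|r\|$ be the radius of the box, and define
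$$v(x)=\max_k\frac{|a_k^\top x-b_k|}{\|a_k\|},\qquad\mathcal F_\varepsilon=\{x\in\mathcal X\mid v(x)\le\varepsilon R\}.$$
For instance, if $A$ has entries $\pm1$ and all $r_i=1$, then $a_k^\top x$ ranges over $[-n,n]$ and the tolerance for each constraint is $\varepsilon n$.

*Definition 3.1: (Local formulations):* A *local formulation of size $d$* gives each agent $i$ a state $w_i=(x_i;y_i)$ with $y_i\in\mathbb R^d$. It also gives agent $i$ a closed convex constraint on its *view* $(w_j)_{j\in\mathcal N_i\cup\{i\}}$, and this constraint includes $|x_i|\le r_i$. We denote by $\mathcal K$ the set of $x$ for which some $y$ satisfies all $n$ constraints. The formulation is an *$\varepsilon$-reformulation* if
$$\mathcal F\subseteq\mathcal K\subseteq\mathcal F_\varepsilon. \qquad\bullet$$

The consensus and constraint-mismatch reformulations of [1] are $0$-reformulations of size $n-1$ and $m$, respectively. Our objective is to find the smallest possible size when $\varepsilon>0$. We also consider inequalities, motivated by the following example.

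*Example 3.2: (Dispatch with many shared resources):* Each of $n$ units has an operating range of length one. Unit $i$ loads resource $k$ at a rate $[A]_{k,i}\in[0,1]$, and the capacities impose $Ax\le b$. When all units operate at their lower limits, every resource has spare capacity at least $\beta n$, where $0<\beta\le1/2$. The number of resources may far exceed $n$, as it does when each one must be protected under many contingencies. •

## IV. Approximate formulation with local constraints

The idea is to let selected agents keep low-dimensional estimates of the decisions of groups of agents. An estimate need not be close to the true decisions. It only has to have nearly the same effect on every constraint.

### A. Reformulation using compressed estimates

The following form of Kashin's phenomenon shows that one random subspace contains such an estimate for every vector.

*Lemma 4.1: (Compression):* Let $U\subset\mathbb R^p$ lie in the ball of radius $2$, let $\Phi$ be as in (F1), and let $\delta\ge C(\gamma(U)+t)/\sqrt s$. With probability at least $1-e^{-t^2}$, both of the following hold:

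(i) $\|\Phi u\|\le\|u\|+\delta$ for all $u\in U$;

(ii) for every $x\in\mathbb R^p$ there is $z\in\mathbb R^s$ with $\|z\|\le\|x\|$ and $|u^\top(x-\Phi^\top z)|\le\delta\|x\|$ for all $u\in U$.

*Proof:* Apply (F1) to the closed convex hull $\bar U$ of $U\cup(-U)$, which has the same Gaussian width as $U$. This gives (i). On the same event, the minimax theorem yields
$$\min_{\|z\|\le\|x\|}\max_{u\in\bar U}u^\top(x-\Phi^\top z)=\max_{u\in\bar U}\big(u^\top x-\|x\|\|\Phi u\|\big)\le\|x\|\max_{u\in\bar U}\big(\|u\|-\|\Phi u\|\big)\le\delta\|x\|.$$
Since $\bar U$ is symmetric, (ii) follows. ■

Fix a rooted breadth-first spanning tree $\mathcal T$ and number the agents in depth-first preorder. We define *blocks* recursively. The set $\mathcal V$ is the block of depth zero. Each block $B$ with at least two elements splits into consecutive intervals $B',B''$ whose sizes differ by at most one.

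Depths are at most $L=\lceil\log_2n\rceil$, and blocks of equal depth are disjoint. There are $n-1$ non-singleton blocks, all of depth less than $L$. The *host* of $\{i\}$ is $i$, and the host of any other block $B$ is the last element of $B'$. Each agent hosts at most one non-singleton block.

For each non-singleton block $B$, draw $\Phi_B\in\mathbb R^{s\times|B|}$ as in (F1) and give its host a variable $z_B\in\mathbb R^s$. For singletons, put $\Phi_{\{i\}}=1$ and $z_{\{i\}}=x_i$. We abbreviate the estimate of $x^B$ by $\hat x_B=\Phi_B^\top z_B$. In addition to $x\in\mathcal X$, we impose, for all $k$ and all non-singleton $B$,
$$\big|(a_k^B)^\top\big(\hat x_B-(\hat x_{B'};\hat x_{B''})\big)\big|\le2\delta\|a_k^B\|\|r^B\|,\tag{2a}$$
$$|a_k^\top\hat x_{\mathcal V}-b_k|\le\delta\|a_k\|R.\tag{2b}$$
Constraint (2a) belongs to the host of $B$, and (2b) to the host of $\mathcal V$.

To make (2a) local, we relay each $z_B$, $B\ne\mathcal V$, along the path in $\mathcal T$ from its host to the host of its parent block. Each edge of the path carries a copy of $z_B$, owned by the endpoint farther from the root. The host of $B$ equates the first copy to $z_B$, and intermediate agents equate consecutive copies. The host of the parent block uses the last copy in (2a). No copies are needed if the two hosts coincide.

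*Theorem 4.2: (Reformulation of polylogarithmic size):* Let $\varepsilon\in(0,1]$ and $\eta\in(0,1/2]$. Set $\delta=\varepsilon/(2L+1)$ and $s=\lceil C\delta^{-2}\log(mn/\eta)\rceil$. For every connected graph and all data $(A,b,r)$, the above construction is a polyhedral local formulation of size at most
$$(4L+1)s=O\big(\varepsilon^{-2}\log^3n\,\log(mn/\eta)\big).$$
The inclusion $\mathcal K\subseteq\mathcal F_\varepsilon$ always holds, and $\mathcal F\subseteq\mathcal K$ holds with probability at least $1-\eta$. In particular, an $\varepsilon$-reformulation of size $O(\varepsilon^{-2}\log^3n\log(mn))$ exists.

*Proof:* The constraints of agent $i$ involve only $x_i$, the variable it hosts, and copies on tree edges incident to $i$. These belong to $i$ or to its children, so the formulation is local.

To bound the size, fix a tree edge and let $I$ be the interval of agents below it. A path between two agents of a block $B$ uses this edge only if $B$ meets both $I$ and its complement. At each depth, at most two blocks do so, and each is responsible for two relays. The edge thus carries at most $4L$ copies. An agent owns the copies on one edge and at most one hosted vector, which gives the stated size.

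Next, let $x\in\mathcal K$. After padding with zeros, the vectors $\hat x_B-(\hat x_{B'};\hat x_{B''})$ sum telescopically to $\hat x_{\mathcal V}-x$. We use (2a) and apply the Cauchy–Schwarz inequality at each of the $L$ depths to obtain
$$|a_k^\top(\hat x_{\mathcal V}-x)|\le2\delta\sum_{|B|\ge2}\|a_k^B\|\|r^B\|\le2L\delta\|a_k\|R.\tag{3}$$
Together with (2b), this gives $v(x)\le(2L+1)\delta R=\varepsilon R$.

For the other inclusion, apply Lemma 4.1 to each non-singleton block, with $t^2=\log(n/\eta)$ and
$$U_B=\{a_k^B/\|a_k^B\|\ \mid\ a_k^B\ne0\}.$$
With probability at least $1-\eta$, its conclusions hold for all blocks. We call this the *good event*. On this event, for every $x\in\mathcal X$ we can choose the $z_B$ so that
$$\|z_B\|\le\|r^B\|,\qquad|(a_k^B)^\top(\hat x_B-x^B)|\le\delta\|a_k^B\|\|r^B\|\quad\text{for all }k,B.\tag{4}$$
For singletons, (4) is trivial. Adding (4) for $B$, $B'$, and $B''$ gives (2a), because
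$$\|a_k^{B'}\|\|r^{B'}\|+\|a_k^{B''}\|\|r^{B''}\|\le\|a_k^B\|\|r^B\|.$$
If moreover $Ax=b$, then (4) for $B=\mathcal V$ is (2b). Hence $\mathcal F\subseteq\mathcal K$. ■

The vector $z_B$ in (4) is in general a nonlinear function of $x^B$. No agent has to evaluate this function, since $z_B$ is a decision variable whose value the solver finds. Proposition 5.2 shows that the nonlinearity cannot be avoided.

### B. Error in the optimizer and a distributed algorithm

Let $x^*$ be an optimizer of (1) and $f^*=f(x^*)$. Since the constraints are affine, there is a multiplier $\nu$ such that $x^*$ minimizes $f(x)+\nu^\top(Ax-b)$ over $\mathcal X$. Fix $\Lambda>0$ with $\Lambda\ge\sum_k|\nu_k|\|a_k\|$. Let $\mu\ge0$ be such that $f$ is $\mu$-strongly convex. Then
$$f(x)\ge f^*-\Lambda v(x)+\tfrac\mu2\|x-x^*\|^2\qquad\text{for all }x\in\mathcal X.\tag{5}$$

*Corollary 4.3: (Distance between optimizers):* On the good event, the following statements hold simultaneously for all convex costs.

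(i) Every minimizer $\tilde x$ of $f$ over $\mathcal K$ satisfies
$$f^*-\varepsilon\Lambda R\le f(\tilde x)\le f^*,\qquad\mu\|\tilde x-x^*\|^2\le2\varepsilon\Lambda R.$$

(ii) Replace $Ax=b$ by $Ax\le b$, and let $x^*,f^*$ refer to this problem. Suppose that some $x^\circ\in\mathcal X$ satisfies $a_k^\top x^\circ\le b_k-\theta\|a_k\|R$ for all $k$, where $\theta\ge\varepsilon$. Replace (2b) by $a_k^\top\hat x_{\mathcal V}\le b_k-2L\delta\|a_k\|R$. Then every point of $\mathcal K$ satisfies $Ax\le b$ exactly, and every minimizer $\tilde x$ over $\mathcal K$ satisfies
$$\tfrac\mu2\|\tilde x-x^*\|^2\le f(\tilde x)-f^*\le\tfrac\varepsilon\theta\big(f(x^\circ)-f^*\big).$$

*Proof:* For (i), we have $f(\tilde x)\le f^*$ because $x^*\in\mathcal K$. The other bounds follow from (5) and $v(\tilde x)\le\varepsilon R$.

For (ii), exact feasibility follows from (3). The left inequality then follows from strong convexity and the optimality of $x^*$. By (4), $\mathcal K$ contains every $x\in\mathcal X$ with $a_k^\top x\le b_k-\varepsilon\|a_k\|R$ for all $k$. One such point is $(1-\varepsilon/\theta)x^*+(\varepsilon/\theta)x^\circ$, and convexity gives the right inequality. ■

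In Example 3.2 we have $\|a_k\|R\le n/2$, so we may take $x^\circ=-r$ and $\theta=2\beta$. For $\alpha\in(0,1]$, a formulation of size $O((\alpha\beta)^{-2}\log^3n\log(mn))$ then respects every capacity. For every convex cost, it attains at least a fraction $1-\alpha$ of the optimal improvement over $x^\circ$.

We next show that the reformulation can be solved in few rounds. Let both endpoints of each tree edge keep their own duplicate of the copies on that edge. Let $\xi$ collect all variables kept by the agents. Their constraints now define a product $\mathcal P$ of polyhedra, one for each agent. The only coupling is $E\xi=0$, where $E\xi$ lists the differences between paired duplicates and $\|E\|=\sqrt2$. Starting from $\xi^0=0$ and $\lambda^0=0$, consider the Chambolle–Pock iteration [25]
$$\begin{aligned}\xi^{t+1}&=\operatorname*{argmin}_{\xi\in\mathcal P}\Big\{f(x)+(\lambda^t)^\top E\xi+\tfrac1{2\tau}\|\xi-\xi^t\|^2\Big\},\\ \lambda^{t+1}&=\lambda^t+\tfrac1{2\tau}E(2\xi^{t+1}-\xi^t).\end{aligned}\tag{6}$$
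The minimization separates across agents. Each iteration sends at most $4Ls$ real numbers in each direction over each tree edge.

*Proposition 4.4: (Iteration count independent of $m$):* Let $H$ be the diameter of $\mathcal T$ and take $\tau=R/(2\Lambda)$. On the good event, for $t\ge28LH/\varepsilon$, the $x$-component $\bar x$ of the average $\bar\xi$ of $\xi^1,\dots,\xi^t$ satisfies
$$f(\bar x)\le f^*+\varepsilon\Lambda R,\qquad v(\bar x)\le3\varepsilon R.$$

*Proof:* Put $\kappa=\sqrt{LH}$. For $\xi\in\mathcal P$, let $e_B$ be the difference between $z_B$ and the version of it used by the host of the parent block. Each $e_B$ is a sum of at most $H$ differences of duplicates, and different blocks use different duplicates. Hence $\sum_B\|e_B\|^2\le H\|E\xi\|^2$.

These discrepancies add at most $\sum_{B\ne\mathcal V}\|\Phi_Ba_k^B\|\|e_B\|$ to the bound (3). We have $\|\Phi_Ba_k^B\|\le2\|a_k^B\|$ by Lemma 4.1(i), and $\sum_{B\ne\mathcal V}\|a_k^B\|^2\le L\|a_k\|^2$. Therefore,
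$$v(x)\le\varepsilon R+2\kappa\|E\xi\|.\tag{7}$$

Let $\xi^*\in\mathcal P$ be obtained from $x^*$ through (4), so that $E\xi^*=0$. Each $z_B$ appears in it at most $2H+1$ times, and so
$$\|\xi^*\|^2\le(2H+1)(L+1)R^2\le6\kappa^2R^2.$$
The ergodic estimate [25, Theorem 1] for (6) gives, for every $\lambda$,
$$f(\bar x)+\lambda^\top E\bar\xi-f^*\le\big(\|\xi^*\|^2/\tau+2\tau\|\lambda\|^2\big)/t .$$
Maximizing the left-hand side over $\|\lambda\|\le4\Lambda\kappa$ yields
$$f(\bar x)-f^*+4\Lambda\kappa\|E\bar\xi\|\le28\kappa^2\Lambda R/t\le\varepsilon\Lambda R.$$
This proves the first claim. Bounding $f(\bar x)-f^*$ from below by (5) and (7), we get $\kappa\|E\bar\xi\|\le\varepsilon R$. The second claim now follows from (7). ■

*Remark 4.5: (Information and local work):* The host of $B$ must know the columns of $A$ indexed by $B$, the relevant random matrices, and $\|r^B\|$. The host of $\mathcal V$ must also know the translated vector $b$. If $A$ has no zero entries, the information model of [1] already gives every agent all of $A$. For other matrices, set-up may reveal rows that this model keeps private. It also uses aggregate information about the box, but the costs are never shared. Each host handles $O(m)$ inequalities, so local computation still grows with $m$. •

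### C. General convex constraints

Gaussian width, rather than the number of constraints, is what controls the construction.

*Theorem 4.6: (Size in terms of Gaussian width):* Let $h:\mathbb R^n\to\mathbb R$ be convex, with all its subgradients in a bounded set $T$. For every connected graph and every $\varepsilon>0$, there is a local formulation of size $O\big((1+\gamma(T)^2/\varepsilon^2)\log^3n\big)$ such that
$$\{x\in\mathcal X\mid h(x)\le0\}\subseteq\mathcal K\subseteq\{x\in\mathcal X\mid h(x)\le\varepsilon R\}.$$

*Proof:* Take $u_j$ from (F2) and put $\omega_j=\sqrt{\log(j+1)}$. The subgradient inequality gives
$$|h(x)-h(x')|\le\sup_j|u_j^\top(x-x')|.\tag{8}$$
Let $U_B=\{u_j^B/(\omega_j\|u_j^B\|)\mid u_j^B\ne0\}$. This set lies in the ball of radius $2$. It has $\gamma(U_B)\le C$, because
$$\mathbb P\Big(\sup_{u\in U_B}|u^\top g|>t\Big)\le2\sum_{j\ge1}(j+1)^{-t^2/2}.$$
We can therefore choose each $\Phi_B$ so that the conclusions of Lemma 4.1 hold with $\delta=C/\sqrt s$.

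Put $\sigma=\delta R\sup_j\omega_j\|u_j\|\le C\delta R\gamma(T)$. Keep the relays, and replace (2) by
$$\big|(u_j^B)^\top\big(\hat x_B-(\hat x_{B'};\hat x_{B''})\big)\big|\le2\delta\omega_j\|u_j^B\|\|r^B\|\quad\text{for all }j,\qquad h(\hat x_{\mathcal V})\le\sigma.$$
These constraints are closed and convex. As in (4), every $x\in\mathcal X$ has estimates that satisfy the first family and $\sup_j|u_j^\top(\hat x_{\mathcal V}-x)|\le\sigma$. By (8), $h(x)\le0$ implies $x\in\mathcal K$. Conversely, as in (3), every feasible point has $\sup_j|u_j^\top(\hat x_{\mathcal V}-x)|\le2L\sigma$, and hence $h(x)\le(2L+1)\sigma$. Taking $s=1+\lceil CL^2\gamma(T)^2/\varepsilon^2\rceil$ completes the proof. ■

For instance, consider a matrix inequality $\sum_ix_iA_i\preceq A_0$ with symmetric matrices of order $q$, and take $h(x)=\lambda_{\max}(\sum_ix_iA_i-A_0)$. The matrix Gaussian series bound [26] gives $\gamma(T)^2\le2\log(2q)\|\sum_{i=1}^nA_i^2\|$. The size is thus logarithmic in $q$, whereas one mismatch variable per matrix entry would require $q(q+1)/2$. Theorem 4.6 asserts existence only, and its local constraints need not be polyhedral.

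## V. Lower bounds on the size of local formulations

A well-connected graph has no small cut from which to derive a lower bound. Nor can we count parameters directly, because a convex local constraint may have infinitely many. The next proof overcomes both obstacles by replacing the local constraints with ellipsoids.

*Theorem 5.1: (Lower bound on every graph):* There is an absolute constant $c_0>0$ with the following property. Let $\mathcal X=[-1,1]^n$ and $b=0$. For every graph $\mathcal G$, every $1\le m\le n/2$, and every $\varepsilon>0$, there is $A\in\mathbb R^{m\times n}$ such that the size $d$ of any $\varepsilon$-reformulation satisfies
$$(\Delta+1)(d+1)\ge c_0\min\Big\{\frac1{\varepsilon^2\log^2n},\ \sqrt{\frac m{\log n}}\Big\}.\tag{9}$$

*Proof:* Let $d\ge0$ be the largest integer that violates (9). If there is none, there is nothing to prove. Smaller formulations can be padded, so it suffices to find $A$ with no $\varepsilon$-reformulation of size $d$.

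Put $D=(\Delta+1)(d+1)$ and $N=n(d+1)$. Then $D^2\log n<c_0^2m$. By taking $c_0$ small, we may assume that $n$ exceeds any given absolute constant, that $D\le n$, and that $N\le n^2$.

For $w\in\mathbb R^N$, let $J^\top w$ be its $x$-component and $\Pi_iw$ the view of agent $i$. Each view has at most $D$ coordinates. A *model* consists of numbers $t_0,\dots,t_n>0$ and positive definite matrices $P_1,\dots,P_n$ acting on the views. It determines the matrices
$$\begin{gathered}G_0=\tfrac DnJJ^\top,\qquad G_i=\Pi_i^\top P_i\Pi_i,\qquad\Omega=\textstyle\sum_{i=0}^nt_iG_i\succ0,\\ M=\Omega^{-1}J,\qquad Q=J^\top M,\qquad\Psi_i=M^\top G_iM\quad(1\le i\le n).\end{gathered}\tag{10}$$
We call the model *admissible* if
$$\operatorname{tr}Q=n,\qquad\|Q\|_F^2\le288n,\qquad\operatorname{tr}\Psi_i\le288D\quad(1\le i\le n).$$
The Appendix proves two facts about models.

- (Lemma A.2) If $\|a_k\|\le2\sqrt n$ for all $k$ and an $\varepsilon$-reformulation of size $d$ exists, then some admissible model satisfies
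$$|a_k^\top Qu|\le C\varepsilon n\sqrt{\log n}\,\max_i(u^\top\Psi_iu)^{1/2}\quad\text{for all }k\text{ and all }u\in\mathbb R^n.\tag{11}$$
- (Lemma A.3) There is a list of at most $\exp(CnD^2\log n)$ admissible models, independent of $A$, that approximates every admissible model. More precisely, some member of the list has $Q$ and all $\Psi_i$ within $n^{-2}$ of those of the given model in operator norm.

Fix a model in the list, and define
$$\Gamma=\{u\mid\|u\|\le2\sqrt n,\ \|Qu\|\le60\sqrt n,\ u^\top\Psi_iu\le2304D\log n\text{ for all }i\},$$
$$\chi(a)=\max_{u\in\Gamma}a^\top Qu.$$
Let $a$ be standard Gaussian. Then $\mathbb P(\|a\|>2\sqrt n)\le e^{-n/2}$, and Markov's inequality gives $\mathbb P(\|Qa\|>60\sqrt n)\le0.08$. Diagonalizing $\Psi_i$ shows that $\mathbb E\exp(a^\top\Psi_ia/(1152D))\le\sqrt2$. So the last condition defining $\Gamma$ fails with probability at most $\sqrt2/n$. Finally, $a^\top Qa$ has mean $n$ and variance at most $576n$.

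For large $n$, it follows that with probability greater than $1/2$ we have both $a\in\Gamma$ and $a^\top Qa\ge n/2$. The median of $\chi(a)$ is thus at least $n/2$. Since $\chi$ is $60\sqrt n$-Lipschitz, Gaussian concentration gives
$$\mathbb P(\chi(a)\le n/4)\le e^{-cn}.$$

Now let the rows of $A$ be independent standard Gaussian vectors. The probability that some model in the list has $\chi(a_k)\le n/4$ for all $k$ is at most
$$\exp(CnD^2\log n-cmn),$$
which is below $1/2$ when $c_0$ is small. The probability that some row has norm above $2\sqrt n$ is at most $me^{-n/2}<1/2$. Fix $A$ for which neither event occurs.

Suppose that this $A$ has an $\varepsilon$-reformulation of size $d$. Take a model satisfying (11), and let $\tilde Q,\tilde\Gamma$ belong to its approximation in the list. There are $k$ and $u\in\tilde\Gamma$ with $a_k^\top\tilde Qu>n/4$. Hence
$$a_k^\top Qu>n/4-4/n,\qquad u^\top\Psi_iu\le2304D\log n+4/n\quad\text{for all }i.$$
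Substituting into (11) gives $D\ge c/(\varepsilon^2\log^2n)$, with $c$ independent of $c_0$. For $c_0\le c$, this contradicts the choice of $d$. ■

For bounded $\Delta$, $m\le n/2$, and $m^{-1/4}\le\varepsilon\le1$, Theorems 4.2 and 5.1 show that the worst-case number of variables per agent is $\varepsilon^{-2}$, up to powers of $\log n$. On a path we can say more. We say that a reformulation has *affine auxiliary variables* if there is an affine map $x\mapsto y(x)$ such that $(x,y(x))$ satisfies the local constraints for all $x\in\mathcal F$.

*Proposition 5.2: (Lower bounds on a path):* There is an absolute constant $c_0>0$ with the following property. Let $\mathcal G$ be a path with $n$ even, $\mathcal X=[-1,1]^n$, $b=0$, $1\le m\le c_0n$, and $0<\varepsilon\le c_0$. Then there is $A\in\{\pm1\}^{m\times n}$ such that:

(i) every $\varepsilon$-reformulation has $d+1\ge c_0\min\{m,\ \varepsilon^{-2}\log(2+m\varepsilon^2)\}$;

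(ii) every $\varepsilon$-reformulation with affine auxiliary variables has $d+1\ge c_0m$.

*Proof:* Put $n'=n/2$. We take $A=[S\ \ {-S}]$, where $S\in\{\pm1\}^{m\times n'}$ has rows $s_k^\top$ and satisfies, for a small absolute constant $c_1$:

(a) $\|S^\top\lambda\|_1\ge n'\|\lambda\|/3$ for all $\lambda\in\mathbb R^m$;

(b) every matrix of rank at most $p=\lfloor c_1m\rfloor$ differs in sign from $S$ in more than $mn'/50$ entries.

A uniformly random $S$ has both properties with positive probability. Indeed, Khintchine's inequality gives $\mathbb E\|S^\top\lambda\|_1\ge n'\|\lambda\|/\sqrt3$. By symmetrization and contraction, the largest deviation from this mean over $\|\lambda\|\le1$ has expectation at most $4\sqrt{mn'}$. So (a) holds with probability at least $3/4$ when $c_0$ is small.

Property (b) is trivial if $p=0$. Otherwise, the entries of a matrix of rank at most $p$ are quadratic polynomials in $2pn'$ parameters. By (F4), such matrices have at most $(Cm/p)^{2pn'}\le2^{mn'/4}$ sign patterns when $c_1$ is small. There are at most $2^{mn'/4}$ ways to choose at most $mn'/50$ entries and assign signs to them. Hence (b) fails with probability at most $2^{-mn'/2}\le1/2$.

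Number the agents along the path. The constraints of the left and right halves share only $z=(w_{n'};w_{n'+1})\in\mathbb R^{2d+2}$. Let $\mathcal L(z)$ be the set of left decision vectors that extend to a solution of the left constraints with this $z$. Define $\mathcal R(z)$ likewise. Then $\mathcal L(z)\times\mathcal R(z)\subseteq\mathcal K$.

To prove (i), consider the convex set of $z$ for which both sets are nonempty. On it, the functions
$$\alpha_k(z)=\sup_{u\in\mathcal L(z)}s_k^\top u,\qquad\beta_k(z)=\inf_{u\in\mathcal R(z)}s_k^\top u$$
are finite, and they are concave and convex, respectively. Since $\mathcal K\subseteq\mathcal F_\varepsilon$, we have $\alpha_k\le\beta_k+\varepsilon n$. By separation, there is an affine $\ell_k$ with $\alpha_k\le\ell_k\le\beta_k+\varepsilon n$.

For $u\in[-1,1]^{n'}$ we have $(u;u)\in\mathcal F$, so $u\in\mathcal L(z)\cap\mathcal R(z)$ for some $z$. This gives $|s_k^\top u-\ell_k(z)|\le\varepsilon n$ for all $k$. The vectors $(\ell_k(z))_k$ lie in a subspace of dimension at most $j=2d+3$. Every $\lambda$ orthogonal to that subspace satisfies
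$$n'\|\lambda\|/3\le\|S^\top\lambda\|_1=\max_{u\in[-1,1]^{n'}}\lambda^\top Su\le\varepsilon n\|\lambda\|_1.$$
If $j\ge m$, we are done. Otherwise, (F5) and the smallness of $\varepsilon$ give $j\varepsilon^2\ge c\log(em/j)\ge c$. Moreover, either $j\varepsilon^2\ge\sqrt{m\varepsilon^2}$ or $m/j>\sqrt{m\varepsilon^2}$. In both cases $j\varepsilon^2\ge c\log(2+m\varepsilon^2)$.

To prove (ii), write the shared variables assigned to $(u;u)$ as $z_0+Zu$. If $u\in[-1,1]^{n'}$ and $Zu=0$, then $u\in\mathcal L(z_0)$ and $0\in\mathcal R(z_0)$, so $|s_k^\top u|\le\varepsilon n$. By linear programming duality, each $s_k$ is within $\ell_1$ distance $\varepsilon n$ of the row space of $Z$. Hence some matrix of rank at most $2d+2$ differs in sign from $S$ in at most $2\varepsilon mn'$ entries. For $\varepsilon\le1/100$, property (b) forces $2d+2>c_1m$. ■

## VI. Conclusions

We have shown that $m$ arbitrary linear constraints on box-constrained decisions can be made local on any connected graph, with violation $\varepsilon$ relative to the radius of the box. The number of variables per agent is $\varepsilon^{-2}$ times logarithmic factors in $m$ and $n$. For $m\le n/2$ and $\varepsilon\ge m^{-1/4}$, no bounded-degree graph admits a worst-case improvement beyond logarithmic factors. The exact power of $\log n$ remains open. So does the question of whether a formulation of this size can be set up without sharing constraint data when $A$ has zero entries.

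## References

[1] A. Cherukuri and J. Cortés, "Distributed algorithms for convex network optimization under non-sparse equality constraints," in *Allerton Conf. on Communication, Control, and Computing*, 2016.

[2] A. Falsone, I. Notarnicola, G. Notarstefano, and M. Prandini, "Tracking-ADMM for distributed constraint-coupled optimization," *Automatica*, vol. 117, 2020.

[3] X. Wu, H. Wang, and J. Lu, "Distributed optimization with coupling constraints," arXiv:2102.12989, 2021.

[4] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, "Decentralized optimization with coupled constraints," arXiv:2407.02020, 2024.

[5] D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov, "Decentralized optimization with mixed affine constraints," arXiv:2602.04479, 2026.

[6] M. Rostami and S. S. Kia, "Scalar communication via random direction refreshing for distributed optimization," arXiv:2610.05666, 2026.

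[7] K. L. Clarkson, E. Hazan, and D. P. Woodruff, "Sublinear optimization for machine learning," *Journal of the ACM*, vol. 59, 2012.

[8] M. Pilanci and M. J. Wainwright, "Randomized sketches of convex programs with sharp guarantees," *IEEE Transactions on Information Theory*, vol. 61, 2015.

[9] K. Vu, P.-L. Poirion, and L. Liberti, "Random projections for linear programming," *Mathematics of Operations Research*, vol. 43, 2018.

[10] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson, and R. R. Thomas, "Lifting for simplicity: Concise descriptions of convex sets," *SIAM Review*, vol. 64, 2022.

[11] N. Kashyap, "Constraint complexity of realizations of linear codes on arbitrary graphs," arXiv:0805.2199, 2008.

[12] J. Saunderson, "Limitations on the expressive power of convex cones without long chains of faces," arXiv:1902.06401, 2019.

[13] L. Balada Gaggioli, "Restoring sparsity in polynomial optimization," arXiv:2612.18189, 2026.

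[14] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Math. USSR Izvestiya*, vol. 11, pp. 317–333, 1977.

[15] A. Y. Garnaev and E. D. Gluskin, "On widths of the Euclidean ball," *Soviet Math. Doklady*, vol. 30, pp. 200–204, 1984.

[16] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," arXiv:1002.0672, 2010.

[17] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi, "Mergeable summaries," *ACM Transactions on Database Systems*, vol. 38, 2013.

[18] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, vol. 133, 1968.

[19] N. Alon, P. Frankl, and V. Rödl, "Geometrical realization of set systems and probabilistic communication complexity," in *IEEE Symp. on Foundations of Computer Science*, 1985.

[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

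[21] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," arXiv:1603.00897, 2016.

[22] M. Talagrand, "Regularity of Gaussian processes," *Acta Mathematica*, vol. 159, 1987.

[23] J. D. Vaaler, "A geometric inequality with applications to linear forms," *Pacific Journal of Mathematics*, vol. 83, 1979.

[24] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, vol. 316, 1993.

[25] A. Chambolle and T. Pock, "On the ergodic convergence rates of a first-order primal-dual algorithm," *Mathematical Programming*, vol. 159, 2016.

[26] J. A. Tropp, "An introduction to matrix concentration inequalities," *Foundations and Trends in Machine Learning*, vol. 8, 2015.

## Appendix

We keep the setting and notation of the proof of Theorem 5.1, and put $\rho=\sqrt{2\log(2N+2)}\le C\sqrt{\log n}$. The first lemma finds a large ellipsoid of feasible states in any reformulation.

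*Lemma A.1:* For any local formulation of size $d$ with $\mathcal F\subseteq\mathcal K$, there are $\bar w\in\mathbb R^N$ and $M_0\in\mathbb R^{N\times n}$ such that
$$J^\top\bar w\in\mathcal F,\qquad\operatorname{tr}(J^\top M_0)\ge n/12,\qquad\|J^\top M_0\|_F^2\le n/4,$$
and $\bar w+M_0u/\rho$ satisfies all local constraints whenever $\|u\|\le1$.

*Proof:* Choose one feasible state above each vertex of the polytope $\mathcal F$, and let $W$ be the convex hull of these states. Every point of $W$ satisfies the local constraints and projects into $\mathcal F$. Let $w_c$ be the centroid of $W$ in its affine hull.

For a standard Gaussian $g\in\mathbb R^n$, let $x(g)$ be a vertex of $\mathcal F$ that maximizes $g^\top x$, with ties broken in a fixed order. Let $w(g)$ be the state chosen above it. Define
$$\bar w=\tfrac12\big(\mathbb E\,w(g)+w_c\big)\in W,\qquad M_0=\tfrac12\mathbb E[w(g)g^\top].$$
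Bessel's inequality gives $\|J^\top M_0\|_F^2\le\frac14\mathbb E\|x(g)\|^2\le n/4$.

Let $k=\dim\ker A\ge n/2$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. By (F3), a ball with the same volume as $\mathcal F$ therefore has radius at least $\sqrt{2k/(\pi e)}$. Urysohn's inequality states that balls minimize mean width among convex bodies of given volume. A standard Gaussian vector in $\mathbb R^k$ has expected norm at least $\sqrt{k/2}$, so
$$2\operatorname{tr}(J^\top M_0)=\mathbb E\max_{x\in\mathcal F}g^\top x\ge k/\sqrt{\pi e}\ge n/6.$$

It remains to show that $\bar w+M_0u/\rho\in W$ for $\|u\|\le1$. Let $\ell$ be any affine function that is nonnegative on $W$. The Minkowski–Radon inclusion $W-w_c\subseteq-N(W-w_c)$ gives
$$\max_W\ell\le(N+1)\ell(w_c)\le(2N+2)\ell(\bar w).$$
The function $\psi(g)=\ell\big((w(g)+w_c)/2\big)$ therefore has mean $\ell(\bar w)$ and satisfies $0\le\psi\le e^{\rho^2/2}\ell(\bar w)$. If $\ell(\bar w)>0$, Jensen's inequality for the probability density $\psi/\ell(\bar w)$ yields
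$$\exp\Big(-\rho\,\frac{\mathbb E[\psi(g)\,u^\top g]}{\ell(\bar w)}\Big)\le\frac{\mathbb E[\psi(g)e^{-\rho u^\top g}]}{\ell(\bar w)}\le e^{\rho^2}.$$
Hence $\mathbb E[\psi(g)\,u^\top g]\ge-\rho\,\ell(\bar w)$. This also holds if $\ell(\bar w)=0$, since then $\psi=0$. Consequently,
$$\ell(\bar w+M_0u/\rho)=\ell(\bar w)+\mathbb E[\psi(g)\,u^\top g]/\rho\ge0.$$
As $W$ is the intersection of all such sets $\{\ell\ge0\}$, the claim follows. ■

The next lemma keeps only the projections of this ellipsoid onto the views. These are described by few parameters.

*Lemma A.2:* If $\|a_k\|\le2\sqrt n$ for all $k$ and an $\varepsilon$-reformulation of size $d$ exists, then some admissible model satisfies (11).

*Proof:* Take $\bar w,M_0$ from Lemma A.1. Let $W_0$ be the set of $w$ such that, for each $i$, we have $\Pi_iw=\Pi_iM_0u_i$ for some $u_i$ with $\|u_i\|\le1$. For $w\in W_0$, each view of $\bar w+w/\rho$ is a view of a feasible state, so $\bar w+w/\rho$ is itself feasible. Since $AJ^\top\bar w=0$ and $\mathcal K\subseteq\mathcal F_\varepsilon$, it follows that $|a_k^\top J^\top w|\le2\rho\varepsilon n$ on $W_0$.

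For $\zeta>0$, put $P_i=(\Pi_iM_0M_0^\top\Pi_i^\top+\zeta I)^{-1}$. The compact sets $\{w\mid w^\top G_iw\le1,\ 1\le i\le n\}$ decrease to $W_0$ as $\zeta\downarrow0$. Fix $\zeta$ so small that $|a_k^\top J^\top w|\le3\rho\varepsilon n$ on this set for all $k$. By homogeneity,
$$|a_k^\top J^\top w|\le3\rho\varepsilon n\max_{1\le i\le n}(w^\top G_iw)^{1/2}\qquad\text{for all }w\in\mathbb R^N.$$
Taking $w=Mu$ gives (11) for any choice of positive weights $t_i$. It remains to choose weights that make the model admissible.

We have $\operatorname{tr}(M_0^\top G_iM_0)\le D$ for all $0\le i\le n$. This follows from the definition of $P_i$ for $i\ge1$, and from Lemma A.1 for $i=0$. On the set $\Theta=\{t\mid\sum_it_i=1,\ t_i\ge1/(2n+2)\}$, define
$$\phi(t)=\operatorname{tr}(J^\top\Omega^{-1}J)=\max_{Y\in\mathbb R^{N\times n}}\big(2\operatorname{tr}(J^\top Y)-\operatorname{tr}(Y^\top\Omega Y)\big).$$
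The choice $Y=nM_0/(12D)$ shows that $\phi\ge n^2/(144D)$ on $\Theta$.

Let $t$ minimize $\phi$ over $\Theta$, and put $\sigma_i=\operatorname{tr}(M^\top G_iM)\ge0$. Then $\partial\phi/\partial t_i=-\sigma_i$ and $\sum_it_i\sigma_i=\phi(t)$. First-order optimality gives $\sum_jt'_j\sigma_j\le\phi(t)$ for every $t'\in\Theta$. For each $i$, some $t'\in\Theta$ has $t_i'\ge1/2$, and therefore $\sigma_i\le2\phi(t)$.

Finally, multiply all weights by $\phi(t)/n$. This multiplies $M$ by $n/\phi(t)$. The new model has $\operatorname{tr}Q=n$ and
$$\operatorname{tr}(M^\top G_iM)\le2n^2/\phi(t)\le288D\qquad(0\le i\le n).$$
For $i\ge1$, this is the required bound on $\operatorname{tr}\Psi_i$. For $i=0$, it reads $\|Q\|_F^2\le288n$. ■

*Lemma A.3:* There is a list of at most $\exp(CnD^2\log n)$ admissible models, depending only on $\mathcal G$ and $d$, with the following property. For every admissible model, some member of the list satisfies $\|Q-\tilde Q\|\le n^{-2}$ and $\|\Psi_i-\tilde\Psi_i\|\le n^{-2}$ for all $i$.

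*Proof:* A model has $p\le3nD^2$ real parameters, and the entries of $\Omega$ are polynomials of degree at most two in them. By (10) and Cramer's rule, each entry of $Q,\Psi_1,\dots,\Psi_n$ has the form $\pi/(\det\Omega)^2$, where $\pi$ is a polynomial of degree at most $4N$. For admissible models, these entries lie in $[-288n,288n]$.

Consider all polynomials
$$\pi-jn^{-3}(\det\Omega)^2,\qquad j\in\mathbb Z,\quad|j|\le288n^4.$$
Their number lies between $p$ and $n^C$, and their degrees are at most $4n^2$. By (F4), they realize at most $\exp(CnD^2\log n)$ sign vectors. For each sign vector realized by an admissible model, put one such model in the list.

If two admissible models have the same sign vector, their corresponding entries differ by at most $n^{-3}$. The corresponding $n\times n$ matrices then differ by at most $n^{-2}$ in operator norm. ■
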